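# The Guaranteed Volume Ratio in Sensor Selection: A Threshold at $n^{3/2}$ Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies the fraction of the full Fisher information determinant that the best $k$ of $N$ sensors are guaranteed to retain in a real linear model of dimension $n$. An average subset retains the fraction $\binom kn/\binom Nn$. We ask how many nats the optimal subset must gain over this classical bound. For $2k\le N=\mathcal O(k)$ and $k\ge n^{5/4}$, we show that one plus the worst-case gain equals $1+n^{3/2}/k$ up to a power of $\log N$. For $n\le k<n^{5/4}$, we prove a lower bound of $k^{1/5}$ up to logarithmic factors, which does not match our upper bound. Thus, when $2k\le N=\mathcal O(k)$, there is a threshold at $k=n^{3/2}$. Polynomially below it, every network has a subset that beats the average by a stretched exponential factor. Above it, and for $n$ a power of four, there are networks in which no subset beats the average by more than a constant factor. These networks are drawn from mutually unbiased bases. The lower bounds need no assumption on the measurement vectors beyond full rank.**

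***Index Terms*—Sensor selection, volume ratio, D-optimal design, change of basis, mutually unbiased bases.**

## I. Introduction

A network that monitors $n$ unknown parameters can often afford to read only $k$ of its $N$ sensors. Under the D-optimality criterion, the sensors are chosen to maximize the determinant of their Fisher information matrix (FIM). Liu, Hua, Xu, Leus and Wang [1] proposed to measure a selection by its *volume ratio*, i.e., this determinant divided by that of the full FIM. The ratio is independent of the basis of the parameter space, so it can be compared across networks. This raises a basic question: what volume ratio can be promised from $n$, $k$ and $N$ alone?

### A. Related Prior Works

Convex relaxation [2] and submodular greedy selection [3] are the standard approaches to the problem. The greedy guarantee in [1] contains a term proportional to $n\log\epsilon$, where $\epsilon$ depends on the instance, so it does not answer the question above. Multiplicative guarantees relative to the optimum are known for rounding [4], [5] and local search [6], [7]. They do not determine the size of the optimal volume ratio.

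The classical lower bound on the ratio is $\binom kn/\binom Nn$. It comes from the Cauchy–Binet formula, which also underlies volume sampling [8], [9]. For $k=n$, it is closely related to the Dvoretzky–Rogers volume bound [10] and its refinements [11], [12]. The worst-case tightness of a related volume sampling bound, for a trace criterion, is posed as an open problem in [13, Sec. 4.2]. Typical subsets of structured frames are studied in [14], whereas our question concerns the best subset.

We consider the oversampled regime $k\gg n$. An elementary example shows that the classical bound is tight within $n^2/k$ nats (Remark 1). We are not aware of a better upper bound, or of a growing lower bound, in this regime.

### B. Contributions

Let $\Gamma$ be the smallest possible gain, in nats, of the optimal subset over the classical bound.

1) For fixed $\alpha>0$, $k\ge n^{1+\alpha}$ and $N=\mathcal O(k)$, we construct networks showing that $\Gamma=\mathcal O(n^{3/2}/k+\log^2N)$. The term $\log^2N$ can be replaced by $1$ when $n$ is a power of four.
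2) For all $k\ge n$ and $N\ge2k$, we prove that $1+\Gamma$ is at least $\min\{n^{3/2}/k,\,k^{1/5}\}$ up to logarithmic factors. This is an existence result.
3) For $2k\le N=\mathcal O(k)$, these bounds locate the threshold $k=n^{3/2}$, and they match up to logarithmic factors whenever $k\ge n^{5/4}$.

Several ingredients come from elsewhere. The construction uses Kerdock bases [15], the Hoeffding decomposition [16], decoupling by a random partition [17], and the contraction principle [18]. In the lower bound, a cubic form is made large by drawing two arguments at random and aligning the third, as in [19], [20]. Tracking the Hessian along a path is inspired by Subag [21].

Section II states the problem and the results. Section III constructs the networks, and Section IV proves the lower bound. These two sections are independent and use their own auxiliary symbols. Section V discusses the results, and Section VI concludes.

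*Notations:* Calligraphic letters denote sets, and $e_i$ is the $i$th canonical vector. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_4}$ denote the Euclidean or spectral norm, the Frobenius norm and the Schatten 4-norm. The entrywise product and inner product are $A\circ B$ and $\langle A,B\rangle$. By the Schur product theorem, $0\preceq A\preceq A'$ and $0\preceq B\preceq B'$ imply $A\circ B\preceq A'\circ B'$. Logarithms are natural.

## II. Problem Analysis and Statement

### A. The Volume Ratio and Its Average

Sensor $i\in\mathcal N=\{1,\dots,N\}$ observes the inner product of the unknown vector with $\phi_i\in\mathbb R^n$, in independent Gaussian noise of unit variance. The matrix $\Phi$ with rows $\phi_i^{\mathrm T}$ has rank $n$. The FIM of $\mathcal S\subseteq\mathcal N$ is $F(\mathcal S)=\sum_{i\in\mathcal S}\phi_i\phi_i^{\mathrm T}$.

Let $\Psi=\Phi F(\mathcal N)^{-1/2}$, which is the change of basis of [1] up to an orthogonal factor. Then $\Psi^{\mathrm T}\Psi=I$, and the volume ratio is

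$$\rho(\mathcal S)=\frac{\det F(\mathcal S)}{\det F(\mathcal N)}=\det(\Psi_{\mathcal S}^{\mathrm T}\Psi_{\mathcal S}).$$

For $w\in\mathbb R^N$, the Cauchy–Binet formula gives

$$\det(\Psi^{\mathrm T}\operatorname{diag}(w)\Psi)=\sum_{|\mathcal B|=n}\rho(\mathcal B)\prod_{i\in\mathcal B}w_i. \tag{1}$$

Hence the average of $\rho$ over all $k$-subsets is $\beta(k)=\binom kn/\binom Nn$.

*Definition 1 (Selection Gain):* For $n\le k\le N$, the selection gain of a network and its worst-case value are

$$g(\Phi,k)=\log\frac{\max_{|\mathcal S|=k}\rho(\mathcal S)}{\beta(k)},\qquad \Gamma(n,k,N)=\inf_\Phi g(\Phi,k).$$

The largest volume ratio that can be promised for every network is therefore $\beta(k)e^{\Gamma(n,k,N)}$.

*Lemma 1:* If $|\mathcal T|\ge k$, then $e^{g(\Phi,k)}\ge\rho(\mathcal T)/\beta(|\mathcal T|)$. In particular, $g$ is nonnegative and nonincreasing in $k$. Moreover, $\Gamma$ is nondecreasing in $N$.

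*Proof:* By (1), the average of $\rho$ over the $k$-subsets of $\mathcal T$ is $\rho(\mathcal T)\beta(k)/\beta(|\mathcal T|)$. This gives the claims on $g$. For $k\le N'\le N$, take an $N'$-subset with ratio at least $\beta(N')$ and select optimally within it. This yields $g(\Phi,k)\ge\Gamma(n,k,N')$. ∎

*Remark 1 (What do elementary examples give?):* For a tight frame of unit vectors, the arithmetic–geometric mean inequality gives $\rho(\mathcal S)\le(k/N)^n$. Thus $\Gamma\le-\sum_{i<n}\log(1-i/k)\le n^2/k$ for $k\ge2n$. This bound stays finite only from $k\asymp n^2$ onward.

### B. Main Results

*Theorem 1:* Fix $\alpha>0$ and $a\ge1$. There is a constant $C=C(\alpha,a)$ such that, for $n\ge2$ and $n^{1+\alpha}\le k\le N\le ak$,

$$\Gamma(n,k,N)\le C\left(\frac{n^{3/2}}k+\log^2N\right).$$

If $n$ is a power of four, then $\Gamma(n,k,N)\le C(n^{3/2}/k+1)$.

*Theorem 2:* There is an absolute constant $C$ such that, for $2\le n\le k$ and $N\ge2k$,

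$$1+\Gamma(n,k,N)\ge\frac{\min\{n^{3/2}/k,\;k^{1/5}\}}{C\log^C(2k)}.$$

The minimum equals its first argument when $k\ge n^{5/4}$. Together with $\Gamma\ge0$, this gives the following result.

*Corollary 1:* Fix $a\ge2$, and let $n\ge2$ and $2k\le N\le ak$.

1) If $k\ge n^{5/4}$, then $1+\Gamma$ and $1+n^{3/2}/k$ agree up to a factor $C\log^CN$, where $C$ depends only on $a$.
2) Let $k=\lceil n^\gamma\rceil$ with $\gamma\ge1$ fixed and $n\to\infty$. If $\gamma<3/2$, then $\Gamma\ge n^c$ for some $c=c(\gamma)>0$. If $\gamma\ge3/2$, then $\Gamma=\mathcal O(\log^2n)$, and $\Gamma=\mathcal O(1)$ along the powers of four.

## III. Network Design: Limiting the Selection Gain

In this section, we prove Theorem 1. Constants $C$ depend only on $\alpha$ and $a$. Since $\Gamma\le-\log\beta(k)\le n\log(ea)$, the bounds hold in every bounded dimension, including $n=1$. We may therefore assume that $n$ is large.

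### A. Sensors From Mutually Unbiased Bases

Let $n$ be a power of four. There are $n/2$ orthonormal bases of $\mathbb R^n$ such that vectors from different bases have squared inner product $1/n$ [15]. Let $\mathcal K$ be their union, let $u$ be uniform on $\mathcal K$, and put $W_u=uu^{\mathrm T}-I/n$.

*Lemma 2:* We have $\mathbb EW_u=0$. For every $v\in\mathcal K$ and every matrix $B$,

$$\mathbb E|\langle W_u,W_v\rangle|\le\frac4{n^2},\qquad \mathbb E|\langle W_u,B\rangle|\le\frac{\sqrt2\,\|B\|_F}{n}. \tag{2}$$

*Proof:* The matrices $W_u$ sum to zero over each basis. Since $\langle W_u,W_v\rangle=(u^{\mathrm T}v)^2-1/n$, their Gram matrix is block diagonal with blocks $I-\mathbf 1\mathbf 1^{\mathrm T}/n$. Its absolute row sums are at most $2$, and its spectral norm is $1$. The latter gives $\sum_u\langle W_u,B\rangle^2\le\|B\|_F^2$. Both bounds follow from $|\mathcal K|=n^2/2$. ∎

Our network consists of $N$ independent copies of $u$. The next lemma controls all its subsets at once through the effect of one fresh sensor.

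*Lemma 3:* Let $p$ be a symmetric function of $k$ independent, identically distributed variables on a finite set. Suppose that $p$ is a sum of functions of at most $D<k$ variables each. Define

$$\mu=\mathbb E\max_{\mathcal T}\ \mathbb E_u\big|p(\mathcal T,u)-\mathbb E_up(\mathcal T,u)\big|,$$

where $\mathcal T$ ranges over the $(k-1)$-subsets of a sample of size $(D+1)N$, and $u$ is a further independent variable. If $k\le N\le ak$, then a sample of size $N$ satisfies

$$\mathbb E\max_{|\mathcal S|=k}|p(\mathcal S)-\mathbb Ep|\le C(a,D)\,N\mu.$$

*Proof:* See Appendix A. ∎

We use the following consequence of symmetrization and contraction [18, Lemma 6.3 and Theorem 4.12]. For a class $\mathcal F$ of real functions, independent copies $u_1,\dots,u_m$ of $u$, independent random signs $\varepsilon_i$, and $q\ge1$,

$$\Big\|\sup_{f\in\mathcal F}\sum_i|f(u_i)|\Big\|_{L^q}\le m\sup_{f\in\mathcal F}\mathbb E|f(u)|+4\Big\|\sup_{f\in\mathcal F}\Big|\sum_i\varepsilon_if(u_i)\Big|\Big\|_{L^q}. \tag{3}$$

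### B. Proof of Theorem 1 for Powers of Four

Put $\tau=n/k$ and $\Delta_{\mathcal S}=\tau\sum_{i\in\mathcal S}W_{u_i}$. Then $\tau F(\mathcal S)=I+\Delta_{\mathcal S}$ when $|\mathcal S|=k$.

Fix an odd integer $D\ge3/\alpha$, and let $\pi$ be the degree-$D$ Taylor polynomial of $\log(1+t)$. The derivative of $\pi(t)-\log(1+t)$ is $t^D/(1+t)$, so this difference is nonnegative for $t>-1$. Therefore

$$\log\det(I+\Delta_{\mathcal S})\le p(\mathcal S):=\operatorname{tr}\pi(\Delta_{\mathcal S}). \tag{4}$$

*1) Effect of one sensor:* Fix $\mathcal T$ of size $k-1$ and write $\Delta=\Delta_{\mathcal T}$. Expand the powers of $\Delta-I/k+\tau uu^{\mathrm T}$, using $\|u\|=1$. Up to a term independent of $u$, the function $p(\mathcal T,u)$ is $\tau$ times a polynomial in the numbers $u^{\mathrm T}\Delta^ju$, $1\le j<D$. Its degree and coefficients are bounded in terms of $D$.

The $j$th number differs from its mean by $\langle W_u,\Delta^j\rangle$. By the first bound in (2), the expected modulus of this difference is at most $4/n$ for $j=1$. By the second, it is at most $\sqrt2\|\Delta\|^{j-2}\|\Delta\|_{S_4}^2/n$ for $j\ge2$. Hence

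$$\mathbb E_u|p(\mathcal T,u)-\mathbb E_up(\mathcal T,u)|\le\frac Ck(1+\|\Delta\|)^C(1+\|\Delta\|_{S_4}^2). \tag{5}$$

*2) Uniformity in $\mathcal T$:* Let $m=(D+1)N$. We have $\max_{\mathcal T}\|\Delta_{\mathcal T}\|\le1+\tau\|\sum_{i\le m}u_iu_i^{\mathrm T}\|$. Since $m/n\ge n^\alpha$, the matrix Chernoff inequality [22] bounds every fixed moment of this quantity by a constant.

For the Schatten norm, the usual fourth-moment expansion and $\mathbb EW_u^2\preceq I/n$ give

$$\mathbb E\Big\|\sum_{i\le m}\varepsilon_iW_{u_i}\Big\|_{S_4}^4\le3\,\mathbb E\operatorname{tr}\Big(\sum_{i\le m}W_{u_i}^2\Big)^2\le3\Big(m+\frac{m^2}n\Big).$$

Apply (3) with $q=4$ to the functions $\langle W_u,B\rangle$, where $B$ ranges over the unit ball dual to $S_4$. This ball lies in the Frobenius unit ball, so (2) yields

$$\mathbb E\max_{\mathcal T}\|\Delta_{\mathcal T}\|_{S_4}^4\le C(1+n^3/k^2).$$

By (5) and Cauchy–Schwarz, $\mu\le(C/k)(1+n^{3/2}/k)$. Lemma 3 now gives

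$$\mathbb E\max_{|\mathcal S|=k}|p(\mathcal S)-\mathbb Ep|\le b:=C(1+n^{3/2}/k). \tag{6}$$

*3) Comparison with the average:* For each fixed $\mathcal S$, the matrix Chernoff inequality gives $\|\Delta_{\mathcal S}\|\le n^{-\alpha/3}$ with probability $1-o(1)$. On this event, the two sides of (4) differ by at most $1$.

By Markov's inequality, there is a realization in which this event holds for at least half of the subsets and the maximum in (6) is at most $4b$. Its network has rank $n$. The largest value of $\det(I+\Delta_{\mathcal S})$ is at most $e^{\mathbb Ep+4b}$, and the average is at least $\frac12e^{\mathbb Ep-4b-1}$. Thus $g\le8b+2$. ∎

### C. Proof of Theorem 1 for Other Dimensions

Write $n=n_1+\dots+n_r$ as a sum of powers of four, each used at most three times, so that $r=\mathcal O(\log n)$. Put

$$N_b=\lfloor n_bN/n\rfloor,\qquad k_b=\lfloor n_b(k-n)/(en)\rfloor.$$

For large $n$, we have $k_b\ge n_bk/(4n)\ge n_b^{1+\alpha/2}$ and $k_b\le N_b\le4ak_b$. Hence there is a network of $N_b$ sensors in dimension $n_b$ whose gain at budget $k_b$ is $g_b\le C(1+n\sqrt{n_b}/k)$. Take the direct sum of these networks and pad it with zero vectors.

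Suppose that a $k$-set $\mathcal S$ has $j_b$ sensors in block $b$, and let $j_b'=\max\{j_b,k_b\}$. Lemma 1 and the monotonicity of $\rho$ give

$$\rho(\mathcal S)\le\prod_be^{g_b}\binom{j_b'}{n_b}\Big/\binom{N_b}{n_b}.$$

With $t=1-n/k$, we have $\binom{j_b'}{n_b}\le t^{-j_b}(t/(1-t))^{n_b}$. If $j_b'=j_b$, this says that a binomial probability is at most one. Otherwise it follows from $\binom{k_b}{n_b}\le(ek_b/n_b)^{n_b}$. Consequently,

$$\prod_b\binom{j_b'}{n_b}\le t^{n-k}(1-t)^{-n}\le(k+1)\binom kn.$$

Next, $n_b$ is a mode of the binomial law with parameters $N_b$ and $n/N$, so its probability is at least $1/(N+1)$. Since $\sum_bN_b\ge N-r$ and $n/N\le1/2$, this gives $\prod_b\binom{N_b}{n_b}\ge(2N+2)^{-r}\binom Nn$.

The gain is thus at most $\sum_bg_b+\mathcal O(\log^2N)$. The result follows from $\sum_b\sqrt{n_b}=\mathcal O(\sqrt n)$. ∎

## IV. Theoretical Analysis of Arbitrary Networks

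In this section, we prove Theorem 2. By Lemma 1, we may take $N=2k$. Put $\theta=n/N\le1/2$ and $P=\Psi\Psi^{\mathrm T}$. For vectors $\xi$ and $\zeta$, write $\Xi=\operatorname{diag}(\xi)$ and $Z=\operatorname{diag}(\zeta)$.

### A. From Weights to Subsets

Define

$$h(\xi)=\log\det\big(I+\Xi(P-\theta I)\big),\qquad h^*=\max_{\|\xi\|_\infty\le1/50}h(\xi).$$

*Lemma 4:* We have $g(\Phi,k)\ge h^*-\log(2N+2)$.

*Proof:* Let $w_i=1+\xi_i/(1-\theta\xi_i)$. Denote the determinant in (1) by $d(w)$, and the $n$th elementary symmetric polynomial of $w$ by $\sigma_n(w)$. Since $1-\theta+\theta w_i=(1-\theta\xi_i)^{-1}$,

$$e^{h(\xi)}=\frac{d(w)}{\prod_i(1-\theta+\theta w_i)}\le\frac{d(w)}{\theta^n(1-\theta)^{N-n}\sigma_n(w)}\le(N+1)\binom Nn\frac{d(w)}{\sigma_n(w)}.$$

The last ratio is scale invariant, so rescale $w$ into $[0.95,1]^N$. Let $\mathcal T$ contain each $i$ independently with probability $w_i$. Then $\mathbb E\rho(\mathcal T)=d(w)$ and $\mathbb E\binom{|\mathcal T|}n=\sigma_n(w)$.

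By (1), the law of $\mathcal T$ weighted by $\rho(\mathcal T)$ is a mixture. Each component includes a fixed $n$-set and keeps the other inclusion probabilities. Markov's inequality applied to $N-|\mathcal T|$ shows that $|\mathcal T|\ge k$ has weighted probability at least $1/2$. Hence some $\mathcal T$ with $|\mathcal T|\ge k$ satisfies $\rho(\mathcal T)/\binom{|\mathcal T|}n\ge d(w)/(2\sigma_n(w))$. Lemma 1 completes the proof. ∎

### B. Structure of a Network With Small Gain

Let $c_0$ be a large absolute constant, to be chosen last. Set

$$\eta=(\log N)^{-c_0},\quad \delta=\eta\min\{1,(\theta^4n)^{-1/10}\},\quad G=\eta\delta\theta\sqrt n,\quad \lambda=\frac{10^6G}N.$$

Since $n=\theta N$ and $\delta^{10}\theta^4n\le\eta^{10}$, we have

$$G=\eta\delta\theta^{3/2}\sqrt N,\qquad \delta^4\theta G\le\eta^6,\qquad \delta^8\theta^6N\le\theta^{3/2}\sqrt G. \tag{7}$$

Also, $\lambda=o(\theta)$ and $\lambda^3N=o(\theta^3)$ as $N\to\infty$.

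We write $X\lesssim Y$ if $X\le C(\log N)^CY$ for an absolute constant $C$ *that does not depend on $c_0$*. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$. Until the end of Section IV-C, and in Appendices B–D, we assume that

$$N\text{ is sufficiently large},\qquad G\ge1,\qquad h^*\le G. \tag{8}$$

*Definition 2 (Regular Matrix):* A symmetric matrix $A$ of order at most $N$ is regular if

$$-2\theta I\preceq A\preceq2I,\qquad |A_{ii}|\le\lambda,\qquad K:=A\circ A\succeq-2\lambda I.$$

For a regular matrix, $K+2\lambda I$ is positive semidefinite with diagonal at most $3\lambda$. Writing $\hat A=A+4\theta I$ and $|A|=(A^2)^{1/2}$, we obtain

$$K_{ij}\le3\lambda,\qquad |A|\preceq\hat A,\qquad A^2\preceq2\hat A,\qquad \hat A\circ\hat A\preceq K+25\theta^2I. \tag{9}$$

*Lemma 5:* There is a regular matrix $A$ such that $\log\det(I+ZA)\le h^*$ whenever $\|\zeta\|_\infty\le1/100$, and

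$$s^2:=\operatorname{tr}K^3\ge\frac{\theta^3}{30},\qquad (K^3)_{ii}\lesssim\frac{s^2}N,\qquad (K^2)_{ij}\lesssim\kappa:=\frac{s\sqrt G}N. \tag{10}$$

*Proof:* See Appendix B. ∎

The cubic term of $\log\det(I+ZA)$ is governed by the symmetric tensor $T_{ijl}=A_{ij}A_{jl}A_{li}$, whose Frobenius norm is $s$. Its contraction with $\zeta$ is the matrix $T(\zeta)=A\circ(AZA)$. Put $J=\sum_lT(e_l)^2$, so that $J_{ii}=(K^3)_{ii}$.

The tensor may be concentrated on a subspace of small dimension. The next lemma identifies the relevant subspaces and a factor $L$ by which the variance of a perturbation can be raised on them.

*Lemma 6:* There are a number $1\le L\lesssim G/\theta$ and spectral projectors $\Pi_1,\Pi_2,\Pi_3$ of $J$ such that

$$\Pi_jJ\Pi_j\preceq\frac{Ls^2}NI\quad(j=1,2),\qquad (\Pi_j)_{ii}\lesssim\frac1L\quad(j=2,3),$$

and $T'=(\Pi_1\otimes\Pi_2\otimes\Pi_3)T$ satisfies $\|T'\|_F^2\gtrsim s^2$.

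*Proof:* See Appendix C. ∎

### C. A Perturbation That Increases the Volume

Call a matrix $\Sigma$ *admissible* if $0\preceq\Sigma\preceq\delta^2LI$ and $\Sigma_{ii}\le\delta^2$ for all $i$. Note that $LG\lesssim G^2/\theta\le\theta^2N$. For admissible $\Sigma$ and any regular $A$, the bounds (9) and $\operatorname{tr}(K+2\lambda I)\le3\lambda N$ give

$$\begin{gathered}\langle\Sigma,K\rangle\lesssim\delta^2LG,\qquad \langle\Sigma,\hat A\circ\hat A\rangle\lesssim\delta^2\theta^2N,\\ \|\Sigma\|_F^2\le\delta^4LN,\qquad \|\Sigma\circ A\|_F^2\lesssim\delta^4LG.\end{gathered} \tag{11}$$

Let $y$ and $z$ be independent centered Gaussian vectors with covariances $\Pi_2$ and $\Pi_3$. With $\delta_1=\delta(\log N)^{-c_1}$, define

$$M=\frac{\sqrt N}s\Pi_1T(z)\Pi_2,\qquad u=\delta_1\sqrt L\,z,\qquad v=\delta_1(\sqrt L\,y+My).$$

The vector $u$ has covariance $\Sigma_1=\delta_1^2L\Pi_3$. Given $z$, the vector $v$ is Gaussian with covariance

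$$\Sigma_2=\delta_1^2(\sqrt L\,\Pi_2+M)(\sqrt L\,\Pi_2+M)^{\mathrm T}.$$

A few rows of $A$ may respond too strongly to $u+v$. The next lemma scales them down while preserving the cubic term.

*Lemma 7:* For a suitable absolute constant $c_1$, the matrices $\Sigma_1$ and $\mathbb E\Sigma_2$ are admissible, and $\Sigma_2$ is admissible w.o.p. Moreover, there is a diagonal matrix $0\preceq\Omega\preceq I$ such that $B=\Omega^{1/2}A\Omega^{1/2}$ is regular and has the following properties.

1) The forms $r_i(\zeta)=(ZBe_i)^{\mathrm T}\hat B(ZBe_i)$ satisfy $\mathbb Er_i(u)+\mathbb Er_i(v)\lesssim\delta^2\theta^2$ for all $i$.
2) The tensor $T_B$ associated with $B$ satisfies $\mathbb E\langle\Sigma_2,T_B(u)\rangle\gtrsim\delta^3Ls\sqrt N$.

*Proof:* See Appendix C. ∎

*Proposition 1:* If $c_0$ is sufficiently large, then some $\zeta$ with $\|\zeta\|_\infty\le1/100$ satisfies $\log\det(I+ZB)\gtrsim\delta^3Ls\sqrt N$.

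*Proof:* See Appendix D. ∎

### D. Proof of Theorem 2

Let $X=\min\{\theta\sqrt n,N^{1/5}\}$. The definition of $\delta$ gives $\delta^3\theta\sqrt n=\eta^3X$, and hence $G\ge\eta^4X$. If $N$ is bounded or $G<1$, the theorem follows from $g\ge0$.

Otherwise, there are two cases. If $h^*>G$, then $h^*>\eta^4X$. If $h^*\le G$, then (8) holds. Since $\det(I+ZB)=\det(I+\Omega ZA)$, Lemma 5 and Proposition 1 give

$$h^*\gtrsim\delta^3\theta^{3/2}\sqrt N=\eta^3X.$$

In both cases, $h^*$ is at least $X$ divided by a fixed power of $\log N$. By Lemma 4 and $g\ge0$, we have $1+g\ge h^*/(1+\log(2N+2))$. Substituting $N=2k$ completes the proof. ∎

## V. Discussions

*Remark 2 (Why is the exponent $3/2$?):* The following heuristic summarizes the two proofs. Interactions among $d$ sensors make the log-determinant of a random subset fluctuate by about $(n/k)^{d/2}$. Optimizing over $e^{\Theta(k)}$ subsets multiplies this by $\sqrt k$. Equal norms remove the term $d=1$, and equal angles remove the term $d=2$. The term $d=3$, of size $n^{3/2}/k$, cannot also be removed: a small gain forces $K$ to be nearly positive semidefinite, and its largest eigenvalue then keeps $\operatorname{tr}K^3$ large.

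*Remark 3 (What does the threshold mean for greedy selection?):* Backward greedy elimination repeatedly drops the sensor whose removal leaves the largest determinant. By the averaging identity in Lemma 1, it always attains $\beta(k)$. When $2k\le N=\mathcal O(k)$, $k\ge n^{3/2}$ and $n$ is a power of four, even exhaustive search cannot promise more than a constant multiple of this ratio. Polynomially below the threshold, the guarantee $\beta(k)$ falls short of the optimum by a stretched exponential factor on every network.

*Remark 4 (What is not settled?):* The bounds do not match for $k$ polynomially below $n^{5/4}$. There, our error estimates force the amplitude $\delta$ to be polynomially small. Theorem 1 requires $N=\mathcal O(k)$. The proof of Theorem 2 uses a global maximizer and a fixed point, and we do not claim an efficient algorithm that attains it. The constants are not optimized, so the results do not give useful numerical bounds for small networks.

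## VI. Conclusion

We have determined, up to logarithmic factors, the correction to the classical bound on the logarithm of the volume ratio when $2k\le N=\mathcal O(k)$ and $k\ge n^{5/4}$. Its order is $n^{3/2}/k$ until it becomes polylogarithmic. Networks drawn from mutually unbiased bases attain this order, and interactions among three sensors prevent any network from having a substantially smaller gain.

## Appendix A: Proof of Lemma 3

The Hoeffding decomposition [16] reads

$$p(\mathcal S)-\mathbb Ep=\sum_{d=1}^D\ \sum_{\mathcal I\subseteq\mathcal S,\,|\mathcal I|=d}\varphi_d(u_{\mathcal I}),$$

where each $\varphi_d$ is symmetric and has mean zero in each argument. Fix $d$. Take $d$ independent samples $u^1,\dots,u^d$ of size $N$. For $x^1,\dots,x^d\in[-1,1]^N$, define

$$f_x(u)=\sum_{i_2,\dots,i_d}x^2_{i_2}\cdots x^d_{i_d}\varphi_d(u,u^2_{i_2},\dots,u^d_{i_d}),\qquad Y(x)=\sum_ix^1_if_x(u^1_i).$$

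Let $m_0=\mathbb E\sup_x|Y(x)|$ and $\nu=\mathbb E\sup_x\mathbb E_u|f_x(u)|$.

*Step 1:* Color the original sample independently and uniformly with $d$ colors. Each $d$-set receives all the colors with probability $d!/d^d$. Thus the $d$th Hoeffding sum is $d^d/d!$ times the average, over colorings, of its restriction to these sets. The color classes are independent samples of size at most $N$. The expected maximum modulus of the $d$th sum is therefore at most $(d^d/d!)m_0$.

*Step 2:* Define $m_j$ like $m_0$, but with $x^1,\dots,x^j$ replaced by independent random sign vectors. Maximizing over $x^{j+1}$ gives a sum of absolute values over the sample $u^{j+1}$. Apply (3) with $q=1$, conditionally on the other samples and signs. By the symmetry of $\varphi_d$, we get $m_j\le N\nu+4m_{j+1}$. For $j=d-1$, the class has only one function, so $m_{d-1}\le N\nu$. Hence $m_0\le4^dN\nu$.

*Step 3:* It remains to show that $\nu\le C(a,D)\mu$. For $|\mathcal T|\le k-1$, define the function

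$$U_{\mathcal T}(u)=\sum_{j=1}^D\ \sum_{\mathcal I\subseteq\mathcal T,\,|\mathcal I|=j-1}\varphi_j(u,u_{\mathcal I}).$$

If $|\mathcal T|=k-1$, it equals $p(\mathcal T,u)-\mathbb E_up(\mathcal T,u)$. For smaller sets, it is the conditional expectation of this function after completing $\mathcal T$ from a fixed reserve of $k$ fresh variables.

Let $U^*$ be the maximum of $\mathbb E_u|U_{\mathcal T}(u)|$ over all $\mathcal T$ of size at most $k-1$ in the union of the $d$ samples. Jensen's inequality gives $\mathbb EU^*\le\mu$.

Split each $x^j$ into a signed sum of at most $C(a,D)$ vectors in $[0,1]^N$, each with at most $(k-1)/D$ nonzero entries. By multilinearity, it suffices to treat one such piece for each $j$. Form $\mathcal T$ by including the $i$th element of sample $j\ge2$ independently with probability $t_jx^j_i$.

The average of $U_{\mathcal T}$ is an $L^1$-valued polynomial in $t_2,\dots,t_d$ of degree at most $D$. Its norm is at most $U^*$ on $[0,1]^{d-1}$, and its coefficient of $t_2\cdots t_d$ is $f_x$. Interpolation on a fixed grid bounds the norm of this coefficient by $C(D)U^*$. This proves the claim. ∎

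## Appendix B: Proof of Lemma 5

*Step 1 (Regularity):* Let $\xi$ maximize $h(\xi)-\lambda\|\xi\|^2$ subject to $\|\xi\|_\infty\le1/100$. Since $h(0)=0$, we have $\lambda\|\xi\|^2\le h(\xi)\le G$. Thus at most $N/100$ coordinates lie on the boundary. Call the others free.

Put $A_0=P-\theta I$ and $A_*=A_0(I+\Xi A_0)^{-1}$. The matrix $A_*$ is symmetric, has norm at most $2$, and satisfies

$$h(\xi+\zeta)=h(\xi)+\log\det(I+ZA_*).$$

Since $h(\xi)\ge0$, every principal submatrix of $A_*$ satisfies the required bound on the log-determinant.

The gradient of $h$ at $\xi$ is the diagonal of $A_*$, and the Hessian is $-A_*\circ A_*$. The optimality conditions give $|A_{ii}|\le\lambda$ and $A\circ A\succeq-2\lambda I$ for every principal submatrix $A$ on free coordinates.

Next, let $V=(I-\theta\Xi)^{-1}$. From $I+\Xi A_0=V^{-1}(I+V\Xi P)$, we obtain

$$A_*+\theta V=V\Psi(I+\Psi^{\mathrm T}V\Xi\Psi)^{-1}\Psi^{\mathrm T}V. \tag{12}$$

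The right-hand side is positive semidefinite of rank $n$. Hence $A_*\succeq-2\theta I$, and each such submatrix $A$ is regular.

*Step 2 (Trace):* Consider any set of at least $0.98N$ free coordinates, and let $H$ be the corresponding submatrix of (12). Its diagonal entries lie in $[0.98\theta,1.02\theta]$. Therefore

$$\|H\|_F^2\ge\frac{(\operatorname{tr}H)^2}n\ge0.92\,\theta N.$$

The diagonal contributes at most $0.53\,\theta N$, so $\sum_{ij}K_{ij}\ge\theta N/3$. Thus $K$ has an eigenvalue at least $\theta/3$, while all its eigenvalues are at least $-2\lambda$. It follows that

$$\operatorname{tr}K^3\ge\theta^3/27-8\lambda^3N\ge\theta^3/30. \tag{13}$$

*Step 3 (Rows):* Start with all free coordinates, and put $m=1000\log_2N$. Delete the indices with $(K^3)_{ii}>m\operatorname{tr}K^3/N$. There are at most $N/m$ of them. If the new trace is at least half the old one, stop; otherwise repeat.

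Initially $\operatorname{tr}K^3\le64N$, while (13) gives $\operatorname{tr}K^3\ge1/(30N^3)$ as long as $0.98N$ indices remain. The procedure therefore stops within $6\log_2N$ rounds, having deleted fewer than $N/100$ indices. Since $K$ is entrywise nonnegative, deletion cannot increase any $(K^3)_{ii}$. The final matrix satisfies $(K^3)_{ii}\le2ms^2/N$.

Finally, let $K_+=K+2\lambda I\succeq0$. For $t\ge-2\lambda$, we have $(t+2\lambda)^3\le8t^3+128\lambda^3$. Hence $(K_+^3)_{ii}\lesssim s^2/N$. By Cauchy–Schwarz,

$$(K^2)_{ii}\le(K_+^2)_{ii}\le\big((K_+)_{ii}(K_+^3)_{ii}\big)^{1/2}\lesssim\kappa.$$

The off-diagonal entries obey the same bound because $K^2\succeq0$. ∎

## Appendix C: Proofs of Lemmas 6 and 7

*Proof of Lemma 6:* Let $w_{ij}=(Ae_i)\circ(Ae_j)$. By (9),

$$J=\sum_{ij}K_{ij}w_{ij}w_{ij}^{\mathrm T}\preceq3\lambda\,(A^2\circ A^2)\preceq12\lambda(K+2\lambda I)+300\lambda\theta^2I.$$

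Call an eigenvalue of $J$ exceptional if it exceeds $600\lambda\theta^2$. Comparing ordered eigenvalues shows that the exceptional ones sum to at most

$$24\lambda\operatorname{tr}(K+2\lambda I)\le72\lambda^2N\le s^2/6,$$

where the last step uses (7) and (10).

Express $T$ in an eigenbasis of $J$. The squared entries with a given first index sum to the corresponding eigenvalue. By symmetry, the triples without an exceptional index carry squared norm at least $s^2/2$.

Assign to each eigenvalue $\gamma$ the smallest level $L\in\{1,2,4,\dots\}$ with $\gamma\le Ls^2/N$. The nonexceptional levels are $\mathcal O(G/\theta)$, so there are $\mathcal O(\log N)$ of them. Triples with nondecreasing levels carry at least one sixth of the remaining squared norm. Hence there is a level $L$ such that those with middle level $L$ carry squared norm $\gtrsim s^2$.

Let $\Pi_1$, $\Pi_2$ and $\Pi_3$ correspond to the levels at most $L$, equal to $L$, and at least $L$, respectively. Only the diagonal bound remains to be checked. It is trivial for $L=1$. For $L\ge2$, it follows from $\Pi_2\preceq\Pi_3\preceq2NJ/(Ls^2)$ and (10). ∎

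We use two standard facts below. First, a centered Gaussian matrix $M$ of order at most $N$ satisfies $\|M\|^2\lesssim\|\mathbb EMM^{\mathrm T}\|+\|\mathbb EM^{\mathrm T}M\|$ w.o.p. [22]. Second, by hypercontractivity, a nonnegative polynomial $q$ of degree at most four in Gaussian variables satisfies $q\lesssim\mathbb Eq$ w.o.p. [23].

*Proof of Lemma 7:* Since $z$ has covariance at most $I$, we have $\mathbb ET(z)^2\preceq J$. Lemma 6 gives $\mathbb EMM^{\mathrm T}\preceq LI$ and $\mathbb EM^{\mathrm T}M\preceq LI$. Also, $\mathbb EMM^{\mathrm T}\preceq NJ/s^2$, whose diagonal is $\lesssim1$. Thus $\|M\|^2\lesssim L$ and $(MM^{\mathrm T})_{ii}\lesssim1$ w.o.p. The admissibility claims follow from $\Sigma_2\preceq2\delta_1^2(L\Pi_2+MM^{\mathrm T})$ by taking $c_1$ large.

For $\omega$ in the unit cube, put $\Omega=\operatorname{diag}(\omega)$ and $B=\Omega^{1/2}A\Omega^{1/2}$. This matrix is regular, since $B\circ B=\Omega K\Omega$. We have $r_i(\zeta)=\omega_i\tilde r_i(\zeta)$, where

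$$\tilde r_i(\zeta)=(Z\Omega^{1/2}Ae_i)^{\mathrm T}\hat B(Z\Omega^{1/2}Ae_i).$$

Because $\Omega^{1/2}A^2\Omega^{1/2}\preceq2\hat B$, we have $\sum_i\tilde r_i(\zeta)\le2\zeta^{\mathrm T}(\hat B\circ\hat B)\zeta$. Set $b_i(\omega)=\mathbb E\tilde r_i(u)+\mathbb E\tilde r_i(v)$. By (11), uniformly in $\omega$,

$$\sum_ib_i(\omega)\lesssim\delta^2\theta^2N.$$

Let $b_*=\delta^2\theta^2(\log N)^{c_2}$. The continuous map with coordinates $b_*/\max\{b_*,b_i(\omega)\}$ sends the unit cube into itself. By Brouwer's theorem, it has a fixed point $\omega$. There, $\omega_ib_i(\omega)\le b_*$, which proves property 1).

An index with $\omega_i<1$ has $b_i(\omega)>b_*$, so there are $\lesssim N(\log N)^{-c_2}$ such indices. Since $(T_B)_{ijl}=\omega_i\omega_j\omega_lT_{ijl}$, (10) gives

$$\|T_B-T\|_F^2\lesssim s^2(\log N)^{-c_2}.$$

Choose the absolute constant $c_2$ so that $\|T_B-T\|_F\le\|T'\|_F/2$. Then $\langle T',T_B\rangle\ge\|T'\|_F^2/2\gtrsim s^2$.

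The part of $\Sigma_2$ that is odd in $z$ is $\delta_1^2\sqrt L(M+M^{\mathrm T})$. Therefore

$$\mathbb E\langle\Sigma_2,T_B(u)\rangle=2\delta_1^3L\frac{\sqrt N}s\langle T',T_B\rangle\gtrsim\delta^3Ls\sqrt N.$$

This proves property 2). ∎

## Appendix D: Proof of Proposition 1

In this appendix, $K$ denotes $B\circ B$. Its entries are no larger than before, so $(K^2)_{ij}\lesssim\kappa$ still holds. Put $Q=\delta Ls\sqrt N$. By (7), (10) and $L\lesssim G/\theta$,

$$LG\lesssim\eta Q,\quad \delta^4L\theta^2\lesssim1,\quad \delta^8\theta^6\lesssim\kappa,\quad \delta^2\theta^2N\kappa\lesssim\eta^3s^2,\quad \delta^4\theta^4G\lesssim\eta^6s^2. \tag{14}$$

Define $f(\zeta)=\log\det(I+ZB)$ and

$$B(\zeta)=B(I+ZB)^{-1},\qquad \Delta=B(\zeta)-B,\qquad R=\Delta+BZB.$$

Let $w_{ij}(\zeta)$ be the entrywise product of columns $i$ and $j$ of $B(\zeta)$. Then

$$\nabla^2f=-B(\zeta)\circ B(\zeta),\qquad \nabla B_{ij}(\zeta)=-w_{ij}(\zeta).$$

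We move from $0$ to $u+v$ in two stages, each indexed by $t\in[0,1]$. In the first, $\zeta_t=\sqrt t\,u$, $\Sigma=\Sigma_1$, and $\mathbb E'$ averages over $z$. In the second, $\zeta_t=u+\sqrt t\,v$, $\Sigma=\Sigma_2$, and $\mathbb E'$ averages over $y$ only.

For smooth $F$, Gaussian interpolation and the Gaussian Poincaré inequalities [24] give

$$\mathbb E'F(\zeta_t)-F(\zeta_0)=\frac12\int_0^t\mathbb E'\langle\Sigma,\nabla^2F(\zeta_{t'})\rangle\,dt', \tag{15}$$

$$\mathbb E'|F(\zeta_t)-\mathbb E'F(\zeta_t)|^q\le C\,\mathbb E'\big(\nabla F(\zeta_t)^{\mathrm T}\Sigma\nabla F(\zeta_t)\big)^{q/2},\qquad q=2,4. \tag{16}$$

To apply them, compose $f$ and $B(\cdot)$ coordinatewise with a fixed smooth map into $[-1/100,1/100]$ that has bounded derivatives and is the identity on $[-1/200,1/200]$.

Along both stages, $\|\zeta_t\|_\infty\lesssim\delta\le\eta$ w.o.p. For large $c_0$, the cutoff is therefore inactive w.o.p. All quantities below have moments bounded by powers of $N$. Failures of w.o.p. events thus contribute less than any power of $1/N$ to expectations, and we omit these terms.

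*Step 1 (Row estimates):* The function $\sqrt{r_i}$ is a seminorm. Lemma 7 and hypercontractivity show that, w.o.p. along both stages and for all $i,j$,

$$r_i(\zeta)\lesssim\delta^2\theta^2,\qquad (BZB)_{ij}^2\lesssim\delta^2L\|w_{ij}(0)\|^2\lesssim\delta^2L\kappa.$$

By (9), $\|BZBe_i\|^2\le2r_i$. The identities $\Delta=-(I+BZ)^{-1}BZB$ and $R=-BZ\Delta$ then give

$$\|\Delta e_i\|^2\lesssim\delta^2\theta^2,\qquad \|Re_i\|^2\lesssim\delta^4\theta^2. \tag{17}$$

Also, $R_{ij}=(ZBe_i)^{\mathrm T}B(\zeta)(ZBe_j)$ and $B(\zeta)=B-BZ(I+BZ)^{-1}B$. By (9), this implies $|R_{ij}|\lesssim\sqrt{r_ir_j}\lesssim\delta^2\theta^2$.

In $B(\zeta)=B-BZB+R$, bound the sum of fourth powers in a row of each of the last two terms by its largest squared entry times its squared norm. With (14), we get

$$\sum_jB_{ij}(\zeta)^4\lesssim\kappa+\delta^4L\theta^2\kappa+\delta^8\theta^6\lesssim\kappa. \tag{18}$$

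*Step 2 (Drift and fluctuation):* In either stage, write

$$\Delta(\zeta_t)=\Delta(\zeta_0)+H_t+Y_t,\qquad H_t=\mathbb E'\Delta(\zeta_t)-\Delta(\zeta_0).$$

The numbers $q_{ij}=w_{ij}(\zeta)^{\mathrm T}\Sigma w_{ij}(\zeta)$ satisfy $0\le q_{ij}\lesssim\delta^2L\kappa$ by (18). Since $B(\zeta)^2\preceq2B^2\preceq4\hat B$, (11) also gives

$$\sum_{ij}q_{ij}=\langle\Sigma,B(\zeta)^2\circ B(\zeta)^2\rangle\lesssim\delta^2\theta^2N.$$

Applying (16) with $q=4$ and then (14), we obtain

$$\mathbb E\|Y_t\circ Y_t\|_F^2\lesssim\delta^4L\theta^2N\kappa\lesssim\eta^3\delta^2Ls^2.$$

Define a seminorm by

$$\|X\|_\diamond^2=\delta^{-2}\sup_{\Sigma'\text{ admissible}}\sum_{ij}|\Sigma'_{ij}|X_{ij}^2.$$

Its square is at most both $\|X\|_F^2$ and $\sqrt{LN}\,\|X\circ X\|_F$. Thus $\mathbb E\|Y_t\|_\diamond^2\lesssim\eta Q$.

Let $\Lambda$ be the supremum of $\mathbb E\|\Delta(\zeta_t)\|_\diamond^2$ over both stages. It is finite because of the cutoff. By (15),

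$$H_t=\int_0^t\mathbb E'\big[B(\zeta_{t'})\,(\Sigma\circ B(\zeta_{t'}))\,B(\zeta_{t'})\big]dt'.$$

We have $\|B(\zeta)\|\le3$ and $\|\Sigma\circ\Delta\|_F^2\le\delta^4\|\Delta\|_\diamond^2$. Hence (11) gives $\mathbb E\|H_t\|_F^2\lesssim\delta^4(LG+\Lambda)$.

Adding the two stages yields $\Lambda\lesssim\eta Q+\delta^4\Lambda$. For large $c_0$, the last term can be absorbed, so

$$\Lambda\lesssim\eta Q,\qquad \mathbb E\|H_t\|_F^2\lesssim\eta Q. \tag{19}$$

*Step 3 (Stability of the cubic term):* Let $U=\Delta(u)\circ\Delta(u)$. The gradient of $R_{ij}$ is $w_{ij}(0)-w_{ij}(\zeta)$, and

$$\sum_{ij}K_{ij}\|w_{ij}(u)-w_{ij}(0)\|^2\le6\operatorname{tr}(K^2U)+3\operatorname{tr}(KU^2).$$

By (17), the nonnegative matrix $U$ has row sums $\lesssim\delta^2\theta^2$. The entry bounds on $K^2$ and $K$, together with (14), show that the right-hand side is

$$\lesssim\kappa N\delta^2\theta^2+\lambda N\delta^4\theta^4\lesssim\eta^3s^2.$$

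Applying (16) with $q=2$ gives

$$\mathbb E\|B\circ(R(u)-\mathbb ER(u))\|_F^2\lesssim\eta^3\delta^2Ls^2. \tag{20}$$

*Step 4 (Expected increase):* By (15), each stage changes $\mathbb Ef$ by

$$-\frac12\int_0^1\mathbb E\big\langle\Sigma,\ K+2B\circ\Delta(\zeta_t)+\Delta(\zeta_t)\circ\Delta(\zeta_t)\big\rangle\,dt.$$

By (11), (14) and (19), the first and third terms cause a loss $\lesssim\eta\delta^2Q$. In the middle term, $Y_t$ has zero conditional mean, and

$$\mathbb E|\langle\Sigma\circ B,H_t\rangle|\lesssim\delta^2\sqrt{LG}\sqrt{\eta Q}\lesssim\eta\delta^2Q. \tag{21}$$

Only $\Delta(\zeta_0)$ remains. It vanishes in the first stage. In the second, it equals

$$-B\operatorname{diag}(u)B+\mathbb ER(u)+\big(R(u)-\mathbb ER(u)\big).$$

The matrix $\mathbb ER(u)$ is $H_1$ from the first stage, so it obeys the bound (21). By (11) and (20), the last summand causes a loss

$$\lesssim\delta^2\sqrt{LN}\cdot\eta^{3/2}\delta\sqrt L\,s\le\eta\delta^2Q.$$

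The first summand contributes $+\mathbb E\langle\Sigma_2,T_B(u)\rangle\gtrsim\delta^2Q$, by Lemma 7.

None of the implied logarithmic factors depends on $c_0$. We may therefore choose $c_0$ so that the total loss is at most half of this contribution. Then $\mathbb Ef(u+v)\gtrsim\delta^2Q$. Some realization, after the cutoff, is the required vector $\zeta$. ∎
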